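\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}

\title{Self-organized criticality in the Levina--Herrmann--Geisel network for inputs of size $N^{-w}$ with $w<1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levina, Herrmann and Geisel predicted that depressing synapses make a network of $N$ integrate-and-fire neurons critical without tuning. We prove this for Poisson inputs of size $N^{-w}$, $0<w<1/3$, and every maximal synaptic strength above one. Starting from uniform potentials and arbitrary synapses, the avalanche sizes converge to the critical Borel law, with exponent $3/2$. For $w<1/7$ we also find the cutoff, the mean and the variance. The bound $1/3$ cannot be raised: if $1/3<w<1$ and every spike empties the synapse, a network started with empty synapses stays synchronized for polynomially many cycles, with avalanche exponent $2$.
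\end{abstract}

\section{Introduction}

The Abelian distribution describes the size of neural avalanches in the fully connected network of Eurich, Herrmann and Ernst \cite{EHE}. Such avalanches were recorded in cortical slices by Beggs and Plenz \cite{BP}, who found a power law with exponent $3/2$. If each of $N$ neurons sends the fixed amount $b/N$ to every neuron when it fires, with $b<1$, the distribution is
\[
P(Z=k)=\frac{1-b}{1-b+b/N}\binom{N-1}{k-1}\Big(\frac bN\Big)^{k-1}\Big(1-\frac{kb}N\Big)^{N-k-1}k^{k-2}.
\]
See \cite{LH,DR}. As $N\to\infty$ its mean tends to $1/(1-b)$, and Das \cite{Das} proved that its variance tends to $b/(1-b)^3$. The observed power law appears only if $b$ is close to $1$.

To explain why $b$ should be close to $1$, Levina, Herrmann and Geisel \cite{LHG} let each synapse lose a fraction $u$ of its strength at a spike and recover towards a maximum $\alpha$. They inserted the average strength into the Abelian distribution and solved a self-consistency equation. Their conclusion was that the network becomes critical for all $\alpha\ge1$ when the external inputs have size $N^{-w}$, for any $w>0$. This is the prediction recalled at the end of \cite{Das}. Bonachela et al.\ \cite{Bon} disputed it. In their simulations, with $w=1$ and $w\approx0.65$, the strengths keep oscillating and the network is critical only for a tuned $\alpha$. The model has since been regarded as only quasi-critical \cite{CCK,KPC}.

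This paper shows that the answer depends on $w$. We take Poisson inputs, uniformly distributed initial potentials, and any $\alpha>1$.
\begin{itemize}
\item For $0<w<1/3$ the prediction is correct, for all $0<u\le1$ and all initial strengths. After a short time every spike has strength $1+o(1)$, and the sizes follow the critical law (Theorem \ref{main}).
\item For $0<w<1/7$ the tail up to the cutoff, the mean and the variance are asymptotically those of the limiting Abelian distribution with an explicit $b=1-N^{-w+o(1)}$ (Theorem \ref{fine}).
\item For $1/3<w<1$ and $u=1$, a network started with empty synapses repeatedly fires all at once, for polynomially many cycles. The avalanches in between have exponent $2$ (Theorem \ref{sync}).
\end{itemize}

We know of no earlier rigorous result on avalanche sizes in this model. For static synapses there is an exact theory based on rotations of a torus \cite{DR,SEK}, and our particle picture is related to it. Cormier, L\"ocherbach and Schmutz \cite{CLS} prove a local stability criterion for a mean-field limit with depressing synapses; their firing rates are bounded, so there are no avalanches. Self-organized criticality has been proved for other systems, such as mean-field forest fires \cite{RT} and one-dimensional activated random walk \cite{HJJM}. In Section 3 we adapt the idea of comparing a solution with its own translates, familiar from parabolic equations \cite{AC}.

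Section 2 defines the network and rewrites it as a pointer moving through independent particles. Section 3 shows that the motion of the pointer becomes smooth, which is the mechanism of self-organization. Sections 4, 5 and 6 prove the three theorems. The Appendix contains four technical proofs.

\section{The network with dynamical synapses}

\begin{defn}\textbf{Dynamical network.}\label{net}
Fix $\alpha>1$, $0<u\le1$, $\nu>0$, $0<w<1$, and let $\delta=N^{-w+o(1)}$. Neuron $i\in\{1,\dots,N\}$ has a potential $v_i\in[0,1)$ and a strength $a_i\in[0,\alpha]$.
\begin{itemize}
\item At the jumps of independent rate one Poisson processes $\Pi_i$, the potential $v_i$ increases by $\delta$.
\item If $v_i\ge1$, the neuron fires a spike of strength $a_i$. Then $v_i$ drops by $1$, all $N$ potentials increase by $a_i/N$, and $a_i$ is multiplied by $1-u$. This continues, taking no time, until all potentials are below $1$. The number of spikes is the size $Z$ of the avalanche.
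\item Between avalanches, $\nu a_i'=\alpha-a_i$.
\end{itemize}
Initially $v_i=U_0+U_i \bmod 1$, with $U_1,\dots,U_N$ independent and uniform. The shift $U_0$ and the strengths are arbitrary and may depend on the $U_i$. The initial state is independent of the $\Pi_i$.
\end{defn}

These are equations (1) and (2) of \cite{LHG}, with $a_j=uJ_{ij}$ and $N$ inputs per unit time. A neuron releases at most $\alpha/u$ in one avalanche, so avalanches are finite. The order of firing does not affect the outcome. The state at any later time has the same form as the initial state, so we may restart the clock. We write $\hat P_t$ and $\hat E_t$ for the empirical distribution and expectation of the sizes of the avalanches in $(t,t+1]$.

\begin{defn}\textbf{Borel distribution.}
Let $\beta_b(k)=e^{-bk}(bk)^{k-1}/k!$ for $k\ge1$. This is the law of the total progeny of a branching process with Poisson$(b)$ offspring; for $b>1$ the remaining mass is at $\infty$. Let $\bar\beta_b(k)$ be the mass of $[k,\infty]$.
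\end{defn}

For $b<1$ this is the limit of the Abelian distribution. Stirling's formula gives $\beta_1(k)\sim(2\pi)^{-1/2}k^{-3/2}$. Coupling the first $k$ individuals gives $|\bar\beta_b(k)-\bar\beta_1(k)|\le k|b-1|$. By monotonicity in $k$, this difference is also at most $C|b-1|^{1/3}$.

Throughout we put
\[
L=\frac1\delta,\quad M=N\delta,\quad \eta=M^{-1/2},\quad \La=(\log N)^2,\quad
\Delta=\nu\log\frac{\alpha-1+u}{\alpha-1},\quad \la=\Delta\delta .
\]
A synapse needs time $\Delta$ to recover from $1-u$ to $1$. Note that $L\eta=N^{(3w-1)/2+o(1)}$.

The positive constants $c,C$ may change from line to line, and $N$ is large. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log N)^CY$. A quantity is \emph{negligible} if it is $O(N^{-D})$ for every $D$; negligible errors such as $e^{-c\La}$ are dropped. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability, uniformly in the initial state and in the time of observation.

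\begin{defn}\textbf{Particles and pointer.}
For $j=(i,n)$ with $n\in\mathbb Z$, particle $j$ has position $X_j(t)=L(n-U_i)-\Pi_i(t)$. The pointer $S(t)$ starts at $LU_0$ and moves right by $a/M$ at each spike of strength $a$. Let $T(x)=\inf\{t:S(t)\ge x\}$.
\end{defn}

We have $v_i=U_i+\delta(\Pi_i+S)\bmod 1$. So a neuron fires exactly when one of its particles first satisfies $X_j\le S$, and we say that this particle fires. Each avalanche begins with a \emph{trigger}, a particle that jumps over the pointer. The other particles are \emph{swept} by the pointer, and we fire them from left to right.

The motion of the particles does not depend on the synapses. Let $\rho$ be the measure on paths $X(t)=x-\Pi(t)$, where $x$ has Lebesgue measure and $\Pi$ is a rate one Poisson process. Under $\rho$, each $X(t)$ has Lebesgue measure, and given $X(t)=x$ the earlier position $X(t-r)$ is distributed as $x+\Pi(r)$. A \emph{box} is a set of paths $\{X(s_i)\in I_i,\ i=1,2,3\}$, where the $I_i$ are intervals and $|I_1|\le\La L$.

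\begin{lem}\label{count}
W.o.p.\ the following holds for all times in $[0,N^2]$. No particle jumps more than $\La^2$ times in a time interval of length $2\La$. For every box $B$, the number of particles in $B$ is $M\rho(B)+O_\prec(\sqrt{M\rho(B)+1})$.
\end{lem}

The proof is in the Appendix. The bound holds for all boxes at once, so we may use boxes that depend on $S$.

The paths in one period form a Poisson process of intensity $M\rho$, conditioned to have $N$ points. The condition has probability at least $cN^{-1/2}$. Hence a statement about the particles in an interval shorter than $L$ holds w.o.p.\ as soon as it does for Poisson particles.

\begin{defn}\textbf{Ideal network.}
Fix $x$, $t_0$ and a function $b(s)$. In the ideal network the pointer starts from $x$ at time $t_0$, only the particles then to the right of $x$ take part, and a spike at time $s$ has strength $b(s)$.
\end{defn}

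\begin{lem}\label{ideal}
For Poisson particles, the times and sizes of the ideal avalanches form a Poisson process of intensity $M\,ds\,\beta_{b(s)}$, stopped at the first infinite avalanche. Just before and just after a finite avalanche, the unfired particles other than its trigger form a Poisson process of intensity $M$ to the right of the pointer, independent of the past.
\end{lem}

\begin{proof}
Paths decrease and the pointer increases. So the unfired paths are those currently to the right of the pointer, and the history is determined by the other paths. By the strong Markov property of Poisson processes at stopping sets \cite{Zu}, the unfired paths remain Poisson with intensity $M\rho$. They jump over a resting pointer at total rate $M$. Each spike makes the pointer cover a new interval of length $b(s)/M$, which holds a Poisson$(b(s))$ number of particles.
\end{proof}

\section{The motion of the pointer}

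In this section $0<w<1/3$. We work on the event of Lemma \ref{count}, and all arguments are deterministic. Times lie in $[\La^3,5N]$, except that Lemma \ref{balance} holds on $[2\La,N^2]$.

With $0^0=1$, put $g(y)=u\sum_{k\ge1}(1-u)^{k-1}\mathbf 1\{y\le kL\}$, and for a path $X$ put
\begin{equation}\label{A}
A_X(t)=\frac\alpha\nu\int_0^te^{-(t-s)/\nu}g(X(s)-S(s))\,ds .
\end{equation}
We have $g(X_j(s)-S(s))=(1-u)^k$, where $k$ counts the spikes of the same neuron after time $s$ and before particle $j$ fires. Solving the equation for $a_i$ shows that a particle firing at time $t$ has strength $A_j(t):=A_{X_j}(t)$, up to $O(e^{-t/\nu})$.

\begin{defn}\textbf{Mean strength.}
Treating $S$ as a fixed function, let
\begin{equation}\label{m}
m(x,t)=\frac\alpha\nu\int_0^te^{-r/\nu}\,E\,g\big(x+\Pi(r)-S(t-r)\big)\,dr,\qquad \bar m(x,t)=\int_x^{x+1}m(y,t)\,dy .
\end{equation}
Let $\Gamma$ be the graph of $S$ in the $(x,t)$ plane, with its jumps filled in. Let $\Omega=(1-m)\,dx-\bar m\,dt$.
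\end{defn}

Thus $m(x,t)$ is the $\rho$-mean of $A_X(t)$ given $X(t)=x$. It lies in $[0,\alpha]$, is nonincreasing in $x$, and satisfies
\begin{equation}\label{pde}
\partial_tm(x,t)=m(x+1,t)-m(x,t)+\big(\alpha g(x-S(t))-m(x,t)\big)/\nu .
\end{equation}
So $m$, like $A_X$, is Lipschitz in $t$. Also $|\partial_tm-\partial_x\bar m|\le\alpha/\nu$. Hence the integral of $\Omega$ around a finite union of rectangles is at most $\alpha/\nu$ times its area, in absolute value.

\begin{lem}\label{balance}
We have $S(t+1)-S(t)\le CL$ and $T(x+L)-T(x)\le C$. There is $\eps\prec L\eta$ such that $|\int\Omega|\le\eps$ along every arc of $\Gamma$ of duration at most $\La$.
\end{lem}

\begin{proof}
A neuron releases a bounded total strength in unit time, which gives the first bound.

Let $t_1<t_2\le t_1+1$ and $\ell=S(t_2)-S(t_1)$. Let $B_t=\{X(t_1)>S(t_1),\ X(t)\le S(t)\}$ be the set of paths that fire in $(t_1,t]$. Then $\rho(B_t)\le\ell+1$ for $t\le t_2$, and we may add the condition $X(t_1)\le S(t_2)+\La^2$. A path firing at time $\tau$ satisfies
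\[
\mathbf 1_{B_{t_2}}A_X(\tau)=\mathbf 1_{B_{t_2}}A_X(t_2)-\frac1\nu\int_{t_1}^{t_2}\mathbf 1_{B_t}\,(\alpha-A_X(t))\,dt .
\]
By \eqref{A}, this is a signed mixture of indicators of boxes, with bounded total mass. Its sum over the particles is $M\ell$. Its $\rho$-integral is $\int m\,dx+\bar m\,dt$ along $\Gamma$: the first term counts swept paths and the second counts triggers. Lemma \ref{count} therefore gives
\begin{equation}\label{b1}
\int_{\Gamma\cap\{t_1<t\le t_2\}}\Omega\prec\eta\sqrt{1+\ell}.
\end{equation}

Next we show that
\begin{equation}\label{b2}
\big(m(S(t^-)+y,t)-1\big)^+\prec\eta/\min(y,1)\qquad(y>0).
\end{equation}
We may assume $y\le1$. Suppose that $m(S(t^-)+y,t)=1+2\gamma$ with $\gamma>0$. During $(t-c\gamma,t)$ we have $m\ge1+\gamma$ to the left of $S(t^-)+y$. On this part of $\Gamma$, therefore, $1-m\le-\gamma$ and $\bar m\ge y$. Now \eqref{b1} gives $\gamma(\ell+cy)\prec\eta\sqrt{1+\ell}$, and so $\gamma\prec\eta/y$.

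If the pointer advanced by less than $L/2$ in a time $C_1$ before $t$, then \eqref{m} would give $m(S(t^-)+1,t)\ge\alpha(1-e^{-C_1/\nu})-o(1)$. Since $\alpha>1$, this contradicts \eqref{b2} for large $C_1$. The second bound follows.

It remains to treat a part $[x_0,x]$ of a single avalanche at time $t$, where $x_0=S(t^-)$. By \eqref{b2} and $m\le\alpha$, we have $\int_{x_0}^x(m-1)^+\prec L\eta$. On the other hand, the trigger and the particles in $(x_0,x]$ carry the pointer to $x$. Hence
\[
M(x-x_0)\le\alpha+\sum_{X_j(t)\in(x_0,x]}A_j(t)=M\int_{x_0}^xm+O_\prec(\sqrt{ML}),
\]
by \eqref{A} and Lemma \ref{count}. So $\int_{x_0}^x(1-m)\prec L\eta$. Combine this with \eqref{b1}.
\end{proof}

As $w<1/3$, we have $\eps\le N^{-c}$. The next two lemmas are proved in the Appendix. The first says that nearby particles have similar strengths if the pointer passed them at similar times in earlier rounds. Put
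\[
\zeta(x)=\sum_{1\le k\le\La}\big(T(x-kL+4\La^2)-T(x-kL-4\La^2)\big).
\]

\begin{lem}\label{local}
Let $I$ be an interval within distance $2\La^2$ of $x$. The values $m(y,t)$ with $y\in I$, and $A_j(t)$ with $X_j(t)\in I$, are all $m(x,t)+O(\zeta(x))$. For every $b$,
\[
\sum_{X_j(t)\in I}(A_j(t)-b)\prec\zeta(x)\sqrt{M|I|+1}+(M|I|+1)\sup_{y\in I}|m(y,t)-b| .
\]
\end{lem}

\begin{lem}\label{nondeg}
We have $\bar m(x,T(x))\ge c$.
\end{lem}

Now let $D_h(x)=T(x+h)-T(x)$ and $R=\La^2L$. The following weak Harnack inequality is the main step.

\begin{lem}\label{harnack}
There is a constant $0<q<1/2$ such that, for $|h|\le L$,
\[
D_h(x_0)\le(1-2q)\sup_{[x_0-R,\,x_0]}D_h+q\int_{x_0-L-2}^{x_0-L}D_h(x)\,dx+C\eps .
\]
\end{lem}

\begin{proof}
Let $\sigma$ be the supremum and $G=\sigma-D_h$. Then $0\le G\le C$ on $[x_0-R,x_0]$. A tilde denotes translation by $(-h,-\sigma)$, so that $\tilde S(s)=S(s+\sigma)-h$ and $\tilde m(x,t)=m(x+h,t+\sigma)$. The curve $\tilde\Gamma$ reaches $x$ at time $T(x)-G(x)$.

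It follows that $\tilde S\ge S$ during the $2\La$ time units before $T(x_0)$. Since $g$ is nonincreasing, \eqref{m} gives $\tilde m\ge m$ at all times in $[T(x_0)-\La,T(x_0)]$.

There is also a strict gain. Let $x\in[x_0-2,x_0]$. On the time interval of length $G(x-L)$ ending at $T(x-L)$ we have $S<x-L\le\tilde S$, and hence $g(x-\tilde S)-g(x-S)\ge u$. This interval is within time $C$ of $T(x)$. Keeping only the event $\Pi(r)=0$ in \eqref{m}, we get
\begin{equation}\label{gain}
(\tilde m-m)(x,T(x))\ge c\,G(x-L).
\end{equation}

For $x_1\in[x_0-2,x_0]$, integrate $\tilde\Omega$ around the region between $\tilde\Gamma$ and $\Gamma$ over $[x_1,x_0]$. Its area is $\int_{x_1}^{x_0}G$. The four sides contribute as follows.
\begin{itemize}
\item Going up the side $x=x_1$ gives at most $-cG(x_1)$, by Lemma \ref{nondeg} and the Lipschitz bound in $t$.
\item Going forward along $\Gamma$ gives at most $\eps-c\int_{x_1}^{x_0}G(x-L)\,dx$, by Lemma \ref{balance}, $\tilde m\ge m$ and \eqref{gain}.
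\item Going down the side $x=x_0$ gives at most $\alpha G(x_0)$.
\item Going back along $\tilde\Gamma$ gives at most $\eps$.
\end{itemize}
The total is at least $-\alpha/\nu$ times the area. Thus
\[
G(x_1)+\int_{x_1}^{x_0}G(x-L)\,dx\le C\Big(G(x_0)+\eps+\int_{x_1}^{x_0}G\Big).
\]
Gronwall's inequality gives $G\le C(G(x_0)+\eps)$ on $[x_0-2,x_0]$. Taking $x_1=x_0-2$ now gives $G(x_0)\ge q\int_{x_0-2}^{x_0}G(x-L)\,dx-C\eps$, which is the claim.
\end{proof}

\begin{lem}\label{smooth}
\emph{(i)} For each $\kappa>0$ there is $c>0$ such that, at times in $[N^\kappa,3N]$, the quantities $D_1(x)$, $\zeta(x)$, $m(x,T(x))-1$ and $D_L(x)-\Delta$ are $O(N^{-c})$. Every spike has strength $1+O(N^{-c})$, and every interspike interval is $\Delta+O(N^{-c})$.

\emph{(ii)} If $w<1/7$, then at times in $[N/2,2N]$ we have $\zeta\prec\la$ and
\[
D_h(x)=h\la+O(\la N^{-c})\quad(|h|\le1),\qquad m(x,T(x))=1-\la+O(\la N^{-c}).
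\]
\end{lem}

\begin{proof}
Fix $x_*<x^*$, and let $\omega_n(h)$ be the supremum of $D_h$ on $[x_*+nR,x^*]$. It is bounded for $|h|\le L$, is nonincreasing in $n$, and vanishes at $h=0$. Each step in $n$ costs time at most $C\La^2$. The identity
\[
D_h(x)+D_h(x+1)=D_{h+1}(x)+D_{h-1}(x+1)
\]
turns Lemma \ref{harnack} into a discrete heat inequality:
\[
\omega_{n+1}(h)\le(1-2q)\,\omega_n(h)+q\,\omega_n(h-1)+q\,\omega_n(h+1)+C\eps .
\]
Let $H\le L$ be a positive integer. The corresponding lazy random walk, started at $1$, reaches $H$ before $0$ with probability $1/H$, and its mean exit time is at most $CH$. Iterating the inequality along this walk and its mirror image gives
\begin{equation}\label{walk}
\omega_n(\pm1)\le\frac{\omega_0(\pm H)}H+\frac{CH}n+C\eps H .
\end{equation}

(i) Take $x_*=S(\La^3)$, $x^*=S(4N)$ and $n=H^2$, where $H$ is a small power of $N$ with $\eps H^2\le1$ and $H^2\La^3\le N^\kappa$. Then $D_1\le C/H$ from time $N^\kappa/2$ on, and so $\zeta\le N^{-c}$ from time $3N^\kappa/4$ on.

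By Lemma \ref{local}, $m$ varies by $O(N^{-c})$ on the arc of $\Gamma$ over $[x,x+1]$. Lemma \ref{balance} then gives $m(x,T(x))=1+O(N^{-c})$. A particle firing at time $t$ is within distance $1$ of a point $x$ with $T(x)=t$, so its strength is $1+O(N^{-c})$. The recovery equation now gives the interspike intervals.

Finally, take a particle lying in $(x,x+1]$ at time $T(x)$. It fires between $T(x)$ and $T(x+1)$. The next particle of the same neuron fires between $T(x+L-\La^2)$ and $T(x+L+1)$. This gives the estimate for $D_L$.

(ii) Take $x_*=S(N/4)$, $x^*=S(5N/2)$, $H=\lfloor L\rfloor$ and $n=H^3$. By (i), $\omega_0(\pm H)=\pm\Delta+O(N^{-c})$. As $w<1/7$, we have $\eps L^2\le N^{-c}$ and $H^3\La^2=o(N)$. Both signs in \eqref{walk} together give $D_1=\la+O(\la N^{-c})$, and so $\zeta\prec\la$.

For $|h|\le1$ it follows that
\[
\int_y^{y+2}D_h=\int_0^hD_2(y+s)\,ds=2h\la+O(\la N^{-c}).
\]
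By Lemma \ref{harnack}, $\omega_{n+1}(h)-h\la\le(1-2q)(\omega_n(h)-h\la)+O(\la N^{-c})$. After $\lceil\La\rceil$ more steps, $\omega_n(h)\le h\la+O(\la N^{-c})$. Using this for $h$ and $-h$ gives the estimate for $D_h$.

Now take $h=N^{-c/2}$. On $\Gamma$ we have $\bar m=1+O(N^{-c})$. By Lemma \ref{balance}, the average of $1-m(y,T(y))$ over any interval of length $h$ is $\la+O(\la N^{-c/2})$. Also $m(y',T(y'))\le m(y,T(y))+Ch\la$ for $y\le y'\le y+h$. Averaging over $[x-h,x]$ and over $[x,x+h]$ finishes the proof.
\end{proof}

\section{Asymptotic behavior of the avalanche distribution}

\begin{thm}\label{main}
Consider the network of Definition \ref{net} with $0<w<1/3$. For every $\kappa>0$ there is $c>0$ such that, for each $t\ge N^\kappa$, the following holds w.o.p. Every spike in $(t,t+1]$ has strength $1+O(N^{-c})$, and the same neuron fires next after time $\Delta+O(N^{-c})$. Moreover
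\[
\sup_{k\ge1}\big|\hat P_t(Z\ge k)-\bar\beta_1(k)\big|\le N^{-c}.
\]
In particular, $\hat P_t(Z=k)\sim(2\pi)^{-1/2}k^{-3/2}$ when $k\to\infty$ with $k\le N^{c/2}$.
\end{thm}

\begin{proof}
We may assume $\kappa<1$ and, by restarting, $t=N^\kappa$. The statements on spikes are Lemma \ref{smooth}(i), applied with $\kappa/2$. For the sizes we compare with ideal networks over short blocks of time. The position of the pointer depends on the particles ahead of it, so the comparison has to be uniform in the starting point.

\emph{Good blocks.} Let $n$ be a sufficiently small power of $N$, adjusted so that $M/n$ is an integer. Cut $(t,t+1]$ into blocks $(t_0,t_1]$ of duration $n/M$. For each block put
\[
x_i=S(t_i),\qquad \ell=M(x_1-x_0),\qquad d=m(x_0,t_0)-m(x_1,t_0)\ge0,\qquad \zeta_*=\inf_{[x_0,x_1]}\zeta .
\]
Summing over the blocks gives
\[
\sum\ell\le CML,\qquad \sum d\le C,\qquad \sum\zeta_*\ell\le M\int_{S(t)}^{S(t+1)}\zeta\prec M .
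\]
The second sum telescopes up to $O(n/M)$ per block. The third bound follows from the definition of $\zeta$ and Lemma \ref{balance}. Call a block \emph{good} if $\ell\le n^2L$, $d\le n^2/M$ and $\zeta_*\ell\le n^2$. By Markov's inequality, all but a fraction $O_\prec(1/n)$ of the blocks are good.

In a good block $x_1-x_0\le1$, and there are at most $2\ell$ spikes. They come from particles that lie in $(x_0,x_1+\La^2]$ at time $t_0$. By Lemma \ref{count}, only $O_\prec(n)$ of these particles jump during the block. Apart from those, the first $k$ spikes come from the particles in a subinterval of $(x_0,x_1]$. Put $b_0=m(x_0,t_0)$. By Lemma \ref{local}, their total strength differs from $b_0k$ by
\[
O_\prec\big(\ell n/M+n\zeta_*+\zeta_*\sqrt{\ell+1}+(\ell+1)d\big)=O_\prec\big(n^4L/M+n\sqrt{\zeta_*}\big).
\]
This is at most $1/(8n)$, because $L/M$ and $\zeta_*$ are $O(N^{-c})$ and $n$ is a small power of $N$.

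Choose $b$ and $x$ in $N^{-3}\mathbb Z$, nearest to $b_0$ and to $x_0-1/(2nM)$. After $k$ spikes of the block, the pointer then lies in
\begin{equation}\label{sandwich}
\Big[x+\frac{bk}M,\ x+\frac{bk+1/n}M\Big].
\end{equation}
No particle lies in $(x,x_0]$ at time $t_0$. Indeed, every fired particle is at or to the left of the position that the pointer had before the latest spike, and that spike had strength above $1/2$.

\emph{Comparison.} Run the ideal network from $(x,t_0)$ with constant strength $b$, on the same particles. Call the interval of length $1/(nM)$ just to the right of its pointer the \emph{gap}. By \eqref{sandwich} and induction, every particle fired in the ideal network has also fired in the true one.

The converse holds whenever the gap is empty. Suppose that the ideal network has fired $k$ particles and the true one has fired more. By \eqref{sandwich}, the first $k+1$ true spikes come from particles that do not lie beyond the gap. If the gap is empty, all of them have fired in the ideal network, a contradiction.

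Call an ideal avalanche \emph{clean} if the gap is empty just before it and just after it. We have shown that a clean avalanche is a true avalanche of the same size.

\emph{Counting.} Fix a block, $x$ and $b\in[1/2,2]$, and take Poisson particles. By Lemma \ref{ideal}, the gap is occupied just before or just after an avalanche with conditional probability at most $1/n$. The particles in the gap fire no later than the next avalanche, so these events are determined by then. Hence w.o.p.\ only $O_\prec(1)$ avalanches of the block are not clean. So w.o.p., unless the ideal pointer passes $x+2$, the number of clean avalanches of size at least $k$ is
\[
n\bar\beta_b(k)+O_\prec(\sqrt n)\qquad\text{for all }k.
\]
This statement involves only particles within $2\La^2$ of $x$. It therefore holds w.o.p.\ for our particles, simultaneously for all blocks and all grid values of $b$ and $x$; by periodicity, polynomially many $x$ suffice. In a good block the ideal pointer does not pass $x+2$, and $b=1+O(N^{-c})$.

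We have thus found $M(1+O(N^{-c}))$ true avalanches whose empirical tail is within $N^{-c}$ of $\bar\beta_1$. True avalanches occur at a rate equal to the number of particles in $(S,S+1]$, which is $M+O_\prec(\sqrt M)$. By Bernstein's inequality for counting processes, their total number in $(t,t+1]$ is w.o.p.
\begin{equation}\label{total}
M+O_\prec(\sqrt M).
\end{equation}
So the remaining avalanches are a fraction $O(N^{-c})$ of the total.
\end{proof}

\section{The cutoff and the variance}

\begin{thm}\label{fine}
Consider the network of Definition \ref{net} with $0<w<1/7$. Let $\la=\Delta\delta$, fix $K_0>0$, and let $t\ge N$. Then w.o.p.
\[
\hat P_t(Z\ge k)\sim\bar\beta_{1-\la}(k)\qquad\text{uniformly for }1\le k\le K_0\la^{-2},
\]
no avalanche in $(t,t+1]$ is larger than $(\log N)^C\la^{-2}$, and
\[
\hat E_tZ\sim\la^{-1},\qquad \hat E_tZ^2-(\hat E_tZ)^2\sim\la^{-3}.
\]
\end{thm}

These are the mean and the variance of \cite{LH,Das} at $b=1-\la$, the value given by the self-consistency equation of \cite{LHG}.

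The proof uses the time at which $B(v)-v$ attains its maximum, where $B$ is a standard Brownian motion. Its distribution function $F$ has mean $1/2$ and density
\[
f(v)=\int_v^\infty(2\pi)^{-1/2}s^{-3/2}e^{-s/2}\,ds ;
\]
see \cite{Bu}. Fix a small $\theta>0$ and a large $C_1$. For any fixed $C_2$ put
\[
V=\La^{C_1}\la^{-2},\qquad e(v)=\La^{C_2}(1+N^{-\theta}\sqrt v).
\]
Call $p\in[0,V]$ an \emph{almost maximizer} of a function $W$ if $W(p)\ge W(v)-e(\max(p,v))$ for all $v\in[0,V]$. The following lemma is proved in the Appendix.

\begin{lem}\label{argmax}
Let $W(v)=(1-\la)\Pi(v)-v$ and $N^\theta\le k\le V$. The probability that some almost maximizer of $W$ is at most $k$, and the probability that all of them are, both equal $F(\la^2k)(1+O(N^{-c}))$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{fine}]
By restarting, take $t=N$. Cut $(t,t+1]$ into equal blocks $(t_0,t_1]$ of duration $s\sim\la N^{-\theta}$, and put $x_i=S(t_i)$. By Lemma \ref{smooth}(ii), $x_1-x_0\sim N^{-\theta}$, and $m(\cdot,t_0)=1-\la+O(\la N^{-\theta})$ on $(x_0,x_1]$.

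Let $I\subset(x_0,x_1]$ be an interval with $v=M|I|\le V$. Let $\Sigma(I)$ be the total strength of the particles swept at positions in $I$, and let $\#I$ be the number of particles in $I$ at time $t_0$. By Lemma \ref{count}, $O_\prec(1+vs)$ particles enter or leave $I$ during the block. Each strength changes by $O(s)$. Since $\zeta\prec\la$ and $\la\sqrt V\prec1$, Lemma \ref{local} gives
\begin{equation}\label{sigma}
\Sigma(I)=(1-\la)\#I+O_\prec(1+N^{-\theta}\sqrt v).
\end{equation}

An avalanche that starts at $y$ and reaches $y'$ satisfies
\begin{equation}\label{reach}
\Sigma((y,y'])\ge M(y'-y)-\alpha .
\end{equation}
For $M(y'-y)=V/2$ and large $C_1$, this contradicts \eqref{sigma} and Lemma \ref{count}. All strengths are $1+O(N^{-c})$, so all sizes are below $V$.

\emph{Ages.} The \emph{age} of a point $x$ is $p(x)=M(x-y)$, where $y$ is the starting point of the avalanche that covers $x$. For $x\in(x_0+V/M,x_1]$ put $\Phi(v)=\Sigma((x-v/M,x])-v$. If $v\le p(x)$, then $\Phi(p(x))\ge\Phi(v)-\alpha$ by \eqref{reach}. If $v>p(x)$, then $\Phi(p(x))\ge\Phi(v)$. Indeed, the particles swept in an interval $(y',y]$ fire after the pointer has passed $y'$, and they take it no further than $y$. By \eqref{sigma}, for a suitable $C_2$ the age is an almost maximizer of
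\[
W_x(v)=(1-\la)\,\#(x-v/M,x]-v .
\]

For Poisson particles, $W_x$ has the law of Lemma \ref{argmax} and depends only on $(x-V/M,x]$. Cut the line into cells of length $V/M$. For either event of that lemma, the measures of the sets of $x$ where it occurs in the successive cells are $1$-dependent. Its probability is at least $c\la$. An interval of length $N^{-\theta}/2$ contains at least $\la^{-1}N^c$ cells, because $M\la^3=N^{1-4w+o(1)}$. Bernstein's inequality therefore gives a law of large numbers with relative error $O(N^{-c})$. It holds w.o.p.\ for all such intervals, all blocks and all $k$, and so also for our particles.

Hence, for $N^\theta\le k\le V$, the fraction of points of $(S(t),S(t+1)]$ with age at most $k$ is $F(\la^2k)(1+O(N^{-c}))$. This interval has length $\la^{-1}(1+O(N^{-c}))$. An avalanche of size $Z$ contributes measure $M^{-1}\min(Z,k)(1+O(N^{-c}))$ to these points. Dividing by \eqref{total} gives
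\begin{equation}\label{trunc}
\hat E_t\min(Z,k)=\la^{-1}F(\la^2k)\big(1+O(N^{-c})\big),\qquad N^\theta\le k\le V .
\end{equation}

\emph{Conclusion.} The choice $k=V$ gives the mean. Since $V\prec\la^{-2}$,
\[
\hat E_tZ^2=2\int_0^V\big(\hat E_tZ-\hat E_t\min(Z,k)\big)\,dk\sim2\la^{-3}\int_0^\infty(1-F)=\la^{-3}.
\]
This gives the variance. The left side of \eqref{trunc} is concave in $k$, with one-sided derivatives $\hat P_t(Z\ge k)$ and $\hat P_t(Z>k)$. Difference quotients between $k$ and $(1\pm N^{-c/2})k$ show that $\hat P_t(Z\ge k)\sim\la f(\la^2k)$ for $2N^\theta\le k\le K_0\la^{-2}$. By Stirling's formula, $\bar\beta_{1-\la}(k)$ has the same asymptotics. For $k\le2N^\theta$ the claim follows from Theorem \ref{main} with $\kappa=1/2$, because $\theta$ is small.
\end{proof}

\section{Synchronization under weak input}

Let $u=1$ and $\varphi(s)=\alpha(1-e^{-s/\nu})$, so that $\varphi(\Delta)=1$. Put $\beta^*=\Delta^{-1}\int_0^\Delta\beta_{\varphi(s)}\,ds$. The substitution $b=\varphi(s)$ gives
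\[
\beta^*(k)=\frac\nu\Delta\int_0^1\frac{\beta_b(k)}{\alpha-b}\,db\sim\frac{\nu}{2\Delta(\alpha-1)}\,k^{-2}.
\]
Indeed, $k^2\int_0^1\beta_b(k)\,db$ is the probability that a Gamma$(k)$ variable is at most $k$, and the mass concentrates near $b=1$. Producing a new exponent by sweeping through a critical point is an idea of Sornette \cite{So}.

\begin{thm}\label{sync}
Let $u=1$ and $1/3<w<1$. Start from independent uniform potentials and zero strengths. There are $\kappa,c>0$ such that, with probability tending to one, there exist times $0=t_0<\dots<t_J$ with $J\ge N^\kappa$ and the following properties for all $i<J$.
\begin{itemize}
\item All $N$ neurons fire in one avalanche at time $t_{i+1}$, and $t_{i+1}-t_i=\Delta+O(N^{-c})$.
\item The empirical tail of the avalanche sizes in $(t_i,t_{i+1})$ is uniformly within $N^{-c}$ of the tail of $\beta^*$.
\end{itemize}
In particular, Theorem \ref{main} does not extend to any $w\in(1/3,1)$.
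\end{thm}

\begin{proof}
Let $K$ be a small power of $N$ with $K^2\le L\eta$ and $K^2\eta\to0$. Put $J=\lfloor K^{1/4}\rfloor$. We first construct pairs $(x_i,t_i)$ from ideal networks, starting at $(0,0)$. Then we show that the true network follows them.

\emph{One cycle.} Run the ideal network from $(x_i,t_i)$ with $b(s)=\varphi(s-t_i)$. Let $t_{i+1}$ be the first time its pointer passes $x_i+K$, and put $\gamma=\varphi(t_{i+1}-t_i)-1$. Call the cycle \emph{regular} if $\eta K^{-1/4}\le\gamma\le\eta\La$ and the pointer is at most $x_i+K/2$ just before $t_{i+1}$. In that case define
\begin{equation}\label{next}
x_{i+1}=x_i+L(1+\gamma)+\frac1M\sum_\tau\big(\varphi(\tau-t_i)+\varphi(t_{i+1}-\tau)-1-\gamma\big).
\end{equation}
The sum runs over the spikes of the cycle before $t_{i+1}$, and $\tau$ is the time of the spike. Each term lies in $[0,\varphi(\tau-t_i)]$, since $\varphi$ is increasing and subadditive. Thus $2K\le x_{i+1}-x_i-L\le2L\eta\La$.

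For Poisson particles a cycle is regular with probability $1-O(K^{-1/2})$. To see this, use Lemma \ref{ideal}. Infinite avalanches occur at a rate comparable to $M(b-1)^+$. So with that probability the first one occurs when $b-1\in[\eta K^{-1/4},\eta\La]$. Also
\[
\sum_{k<\infty}\min(k,MK)\,\beta_b(k)\le\min\big(MK,\ C/|1-b|\big).
\]
The integral of this over the cycle is $O(\log N)$. By Markov's inequality, the finite avalanches move the pointer by more than $K/2$ with probability $O(K^{-1}\log N)$. The same lemma gives the claimed empirical tail w.o.p., since only $O_\prec(\sqrt M)$ avalanches of a regular cycle come after $t_i+\Delta$.

\emph{All cycles.} W.o.p.\ no particle moves by more than $K$ before time $CJ$. So cycle $i$ may be constructed from the particles with initial position in $(x_i,x_i+2K]$ alone. Modulo $L$, these intervals are disjoint, ordered from left to right, and contained in $(0,3JL\eta\La]$. This is a fraction $o(1)$ of the period, so the particles in it are Poisson up to $o(1)$ in total variation. Given the earlier cycles, each cycle therefore uses fresh Poisson particles. Since $JK^{-1/2}\to0$, with probability tending to one all $J$ cycles are regular and have the claimed tails.

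\emph{The true network.} Suppose that $S(t_i)=x_i$ and all strengths are zero at time $t_i$. The true and ideal networks then agree until the pointer reaches $x_i+L-\La^2$, since no neuron can fire twice before that. Let $y=S(t_{i+1}^-)\le x_i+K/2$ and $x_i+K\le z\le x_i+L-\La^2$. We have $\gamma\sqrt{M(z-y)}\ge K^{1/4}/2$. By Lemma \ref{count}, the interval $(y,z]$ therefore holds at least $M(z-y)(1-\gamma/3)$ particles. Each has strength $1+\gamma$, so together they carry the pointer beyond $z+\gamma(z-y)/2$.

Hence the avalanche cannot stop at any such $z$. Since $\gamma L\ge K^{7/4}$, the largest $z$ shows that it passes $y+L$. Thus every neuron fires, and all strengths are zero again. In this avalanche, a neuron that fired at $\tau\in(t_i,t_{i+1})$ releases $\varphi(t_{i+1}-\tau)$, and every other neuron releases $1+\gamma$. So $S(t_{i+1})$ is given by \eqref{next}, and the induction continues.
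\end{proof}

\section{Remarks}

Theorems \ref{main} and \ref{fine} apply to every stationary state when $\delta$ is irrational. The differences $v_i-v_1 \bmod 1$ perform a random walk on a torus, whose only invariant law is uniform. So every stationary state is an initial state of the kind allowed in Definition \ref{net}.

In the setting of Theorem \ref{fine} the average strength $\bar a$ does not oscillate. It satisfies $d\bar a=(\alpha-\bar a)\,dt/\nu-u\,dS/L$, so Lemma \ref{smooth}(ii) gives $\bar a=\alpha-u\nu/\Delta+o(1)$. This limit is below $1$. Criticality is decided by the neurons that are about to fire, whose strengths tend to $1$.

The value $1/3$ has a simple meaning. A synchronized network exceeds the critical strength by about $(N\delta)^{-1/2}$ before it ignites. This surplus raises all potentials by the same amount, while the random inputs spread them by about $\delta$. The two are comparable when $\delta=N^{-1/3}$. Both scalings simulated in \cite{Bon} lie on the side of weak input.

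Several cases remain open. For $w>1/3$ we expect synchronization also when $u<1$ and in the stationary state, but Theorem \ref{sync} proves neither. For $1/7\le w<1/3$, Theorem \ref{main} does not exclude rare system-wide avalanches. We have not treated $w=1/3$, $w\ge1$ or $\alpha=1$.

\begin{appendices}
\section{Methods}

\begin{proof}[Proof of Lemma \ref{count}]
The first claim is a Poisson tail bound; discard the paths that violate it. The number of particles in a fixed box is a sum of $N$ independent variables bounded by $2\La$, with mean $M\rho(B)$. Bernstein's inequality gives the estimate w.o.p.

By periodicity we may assume $I_1\subset[0,2\La L]$, and then all relevant positions lie in $[-N^3,N^3]$. Paths are monotone. So rounding the times and endpoints to a grid of mesh $N^{-3}$ encloses each box between two sets whose $\rho$-measures differ by $O(N^{-3})$. The same estimate holds for these sets, and there are only polynomially many of them.
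\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
In \eqref{A} we may restrict to $s\ge t-\La$ and $k\le\La$. On this time interval, all paths under consideration stay within $3\La^2$ of $x$. The indicator $\mathbf 1\{X(s)-kL\le S(s)\}$ is therefore the same for all of them, unless
\[
T(x-kL-4\La^2)\le s\le T(x-kL+4\La^2).
\]
So $A_X(t)$ is a constant plus a mixture of indicators of total mass $O(\zeta(x))$. This gives the first claim. For $y\in I$, the difference $A_X(t)-m(y,t)$ is such a mixture plus a constant of size $O(\zeta(x))$. Lemma \ref{count} gives
\[
\sum_{X_j(t)\in I}\big(A_j(t)-m(y,t)\big)=M\int_I\big(m(\cdot,t)-m(y,t)\big)+O_\prec\big(\zeta(x)\sqrt{M|I|+1}\big).
\]
As $I$ holds $O_\prec(M|I|+1)$ particles, the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{nondeg}]
Let $t=T(x)$ and $s=t-T(x-2)$. Keeping only $r<s$ and $\Pi(r)=0$ in \eqref{m} gives $\bar m(x,t)\ge c\min(s,1)$. So we may assume that $s$ is small.

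Lemma \ref{balance}, on the arcs over $[x-2,x-1]$ and $[x-1,x]$, shows that $\bar m(x-2,t)$ and $\bar m(x-1,t)$ are $1+O(s+\eps)$. Put $d_i(\cdot)=\bar m(x-i,\cdot)-\bar m(x-i+1,\cdot)\ge0$, so that $d_2(t)=O(s+\eps)$. Since $g$ is nonincreasing, \eqref{pde} gives $d_2'\ge d_1-Cd_2$. As $d_1$ is Lipschitz,
\[
d_2(t)\ge\int_0^1e^{-Cr}d_1(t-r)\,dr\ge c\,d_1(t)^2 .
\]
Hence $\bar m(x,t)=\bar m(x-1,t)-d_1(t)\ge1-C\sqrt{s+\eps}\ge1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{argmax}]
By the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, we can couple $\Pi$ with a Brownian motion $B$ so that $\Pi(v)-v-B(v)\prec1$ on $[0,V]$ w.o.p. Then $W=Y+O_\prec(1)$, where $Y(v)=B(v)-\la v$. So the almost maximizers of $W$ are almost maximizers of $Y$, with a larger $C_2$. W.o.p.\ these, and the true maximizer of $Y$, lie in $[0,V/2]$.

The true maximizer is at most $k$ with probability $F(\la^2k)$, and $\la\sqrt k\prec F(\la^2k)$. It therefore suffices to prove
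\begin{equation}\label{amb}
P\big(Y\text{ has almost maximizers }p\le k<p'\big)\prec N^{-\theta/2}\la\sqrt k .
\end{equation}
We use that the maximum increment of $Y$ over a time $r\le V$ has density at most $C(r^{-1/2}+\la)\prec r^{-1/2}$.

Suppose that $p'\in[K,2K]$, where $K=2^ik\le V/2$. Then the maxima of $Y$ on $[0,k]$ and on $[K,2K]$ differ by at most $e(2K)$. Given the path up to time $K$, this has probability $O_\prec(e(2K)/\sqrt K)=O_\prec(N^{-\theta/2})$.

Next let $k\le a<a'\le\min(aN^{2\theta},V)$. W.o.p.\ $Y\prec\sqrt a$ on $[0,a]$, and $e(a')\prec\sqrt a$. Since $p\le a$ is an almost maximizer, $\max_{[a,a']}Y-Y(a)\prec\sqrt a$. Given the path up to time $a$, this has probability $O_\prec(\sqrt{a/a'})$.

Cover $[k,K]$ and $[2K,V]$ by a bounded number of consecutive intervals $[a,a']$, and multiply the conditional probabilities. The result is
\[
O_\prec\big(\sqrt{k/K}\cdot N^{-\theta/2}\cdot\sqrt{K/V}\big)=O_\prec\big(N^{-\theta/2}\la\sqrt k\big).
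\]
Summing over the $O(\log N)$ values of $K$ proves \eqref{amb}.
\end{proof}
\end{appendices}

\end{document}
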